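\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{\bf Necessary and sufficient stability conditions for low-rank Kalman--Bucy filters using the unit-speed Oja flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank approximated Kalman--Bucy filter couples Oja's flow, run at speed $1/\eps$, with an $r$-dimensional Riccati equation. A theorem of Tsuzuki and Ohki states that the filter is stable exactly when $r$ is at least the number of unstable eigenvalues. It assumes a controllable and observable time-invariant system, a spectral gap, and a flow started at a stable equilibrium. We show that this statement can fail when an eigenvalue lies on the imaginary axis, and we replace it with an exact criterion. For $\eps=1$, the criterion covers every time-invariant system, rank, and initial value. For stabilizable systems, it also characterizes boundedness of the error covariance, which is then asymptotically quasi-periodic. For $\eps=1$, we further give an exact criterion for all time-varying systems with bounded coefficients. For $\eps\ne1$, the time-invariant criterion remains valid if the tracked subspace converges, but not in general: for each $\eps\ne1$, we construct a stable system on which the error diverges exponentially from every initial value.
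\end{abstract}

\section{Introduction}

The Kalman--Bucy filter \cite{KB} is the standard recursive estimator for linear systems observed in noise. Its gain comes from a Riccati equation whose order is the state dimension, and this equation is too expensive for large models such as those of geophysical data assimilation.

Bonnabel and Sepulchre \cite{BS} restricted the Riccati equation to an $r$-dimensional subspace moved by Oja's flow \cite{Oja}. Yamada and Ohki \cite{YO} changed the noise term and analyzed the resulting low-rank Kalman--Bucy (LRKB) filter for a symmetric system matrix $A$. Tsuzuki and Ohki \cite[Thm.~3]{TO24} stated, for general $A$ with $r'$ unstable eigenvalues, that the filter is stable if and only if $r\ge r'$. They assumed controllability, observability, the gap $\mathrm{Re}\,\lambda_r>\mathrm{Re}\,\lambda_{r+1}$, and that the flow already sits at a stable equilibrium.

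Kuo et al.\ \cite{KLS} and Tsuzuki and Ohki \cite{TO25} later proved that, under the gap, the flow converges from almost every initial value. The latter work also gives a model reduction that preserves controllability. Following it, Ohki \cite{Oh26} used a noise term built from a second Oja flow. He proved subspace tracking for a class of time-varying systems and left the analysis of the estimation error open. Tranninger et al.\ \cite[Thm.~4.3]{Tr22} proved stability of a closely related time-varying observer, assuming that the discarded directions are exponentially stable, the reduced system is uniformly completely observable, and the noise term is uniformly positive definite. They also characterized detectability under an exponential dichotomy \cite{Tr20}. These results do not decide stability of the LRKB filter for arbitrary, possibly singular, noise and an arbitrary initial subspace.

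This paper answers that question at the speed $\eps=1$ used in \cite{TO24}. Our contributions are the following.
\begin{enumerate}
\item For time-invariant systems, with $\eps=1$ or a convergent subspace, we characterize stability by three explicit conditions (Theorem~\ref{thm:lti}). None of the four assumptions of \cite[Thm.~3]{TO24} is needed. For detectable and stabilizable systems with $\eps=1$, we also find the exponential growth rate of the error (Proposition~\ref{prop:growth}).
\item For time-varying systems with bounded coefficients and $\eps=1$, we give necessary and sufficient conditions for stability (Theorem~\ref{thm:ltv}). They yield the exact rank for detectable systems that have an exponential dichotomy, or that are periodic with uniformly nondegenerate noise (Corollary~\ref{cor:ltv}).
\item We show that \cite[Thm.~3]{TO24} is false as stated. Under its assumptions, the ranks that give a bounded error can form any subset of $\{1,\dots,n-1\}$ (Proposition~\ref{prop:ranks}).
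\item We show that $\eps=1$ is the only speed at which Theorem~\ref{thm:lti} holds without a restriction on the subspace (Theorem~\ref{thm:eps}).
\end{enumerate}

Section~\ref{sec:pre} recalls the two filters. Section~\ref{sec:oja} describes the Oja flow without a gap. Section~\ref{sec:bdd} proves the stability conditions, and Section~\ref{sec:con} concludes.

\paragraph*{Notation}
The Euclidean and spectral norms are written $|\cdot|$. For a function on $[0,t]$, $\|\cdot\|$ is the $L^2(0,t)$ norm. The letter $c$ stands for positive constants that may change from line to line and do not depend on $t$ or on the function being estimated. The transition matrix of $\dot\xi=F(t)\xi$ is $\Phi_F(t,s)$. We call $F$ \emph{exponentially stable} if $|\Phi_F(t,s)|\le ce^{-\gamma(t-s)}$ for some $\gamma>0$ and all $t\ge s\ge0$. A \emph{costate} of $F$ is a solution of $\dot\psi=-F^\top\psi$, so that $\psi(s)=\Phi_F(t,s)^\top\psi(t)$. The pair $(C,A)$ is \emph{detectable} if $A-KC$ is exponentially stable for some bounded $K(t)$. The pair $(A,G)$ is \emph{stabilizable} if $A+GL$ is exponentially stable for some bounded $L(t)$. For constant matrices, these are the usual notions. Finally, $\mathrm{St}(r,n)=\{U\in\R^{n\times r}:U^\top U=I_r\}$.

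\section{Preliminary: the full and low-rank filters}\label{sec:pre}

\subsection{Kalman--Bucy filter}

Consider
\[
\dot x=Ax+Gw,\qquad y=Cx+v,
\]
where $x\in\R^n$, the noises $w,v$ are independent standard white noises, and $A,G,C$ are bounded and piecewise continuous on $[0,\infty)$. An observation noise $Hv$ with $(HH^\top)^{-1}$ bounded reduces to this case after multiplying $y$ by $(HH^\top)^{-1/2}$.

For a bounded $\Gamma(t)$, a locally bounded gain $K(t)$, and $X_0\ge0$, we use the equations
\begin{align}
\dot Y&=AY+YA^\top+\Gamma\Gamma^\top-YC^\top CY,& Y(0)&=X_0,\label{eq:ric}\\
\dot X&=(A-KC)X+X(A-KC)^\top+\Gamma\Gamma^\top+KK^\top,& X(0)&=X_0.\label{eq:lyap}
\end{align}
When $\Gamma=G$, $Y$ is the Kalman--Bucy covariance and $X$ is the error covariance of the filter with gain $K$. Note that $Y$ solves \eqref{eq:lyap} with $K=YC^\top$. We need four standard facts.
\begin{itemize}
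\item[(F1)] Adding a bounded matrix that tends to zero preserves exponential stability, by Gronwall's inequality.
\item[(F2)] $Y$ exists globally and $0\le Y\le X$. The upper bound holds because $X-Y$ solves a Lyapunov equation with source $(K-YC^\top)(K-YC^\top)^\top$. In particular, $Y$ is bounded if $(C,A)$ is detectable.
\item[(F3)] For a costate $\psi$ of $A-KC$, differentiating $\psi^\top X\psi$ gives
\[
\psi(t)^\top X(t)\psi(t)=\psi(0)^\top X_0\psi(0)+\|\Gamma^\top\psi\|^2+\|K^\top\psi\|^2 .
\]
\item[(F4)] If $F$ is exponentially stable, then $\|\psi\|\le c(|\psi(t)|+\|\dot\psi+F^\top\psi\|)$ for all $\psi\in H^1(0,t)$. This follows from variation of constants and Young's inequality.
\end{itemize}

\subsection{Low-rank approximated Kalman--Bucy filter}

Fix $1\le r\le n$ and $\eps>0$, and put $A_U=U^\top AU$, $G_U=U^\top G$, and $C_U=CU$. The LRKB filter \cite{YO,TO24} consists of
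\begin{align}
\eps\dot U&=(I_n-UU^\top)AU,&& U(0)\in\mathrm{St}(r,n),\label{eq:oja}\\
\dot R&=A_UR+RA_U^\top+G_UG_U^\top-RC_U^\top C_UR,&& R(0)>0,\label{eq:R}
\end{align}
and $\dot{\tilde x}=A\tilde x+PC^\top(y-C\tilde x)$, where $P=URU^\top$. From now on, $F:=A-PC^\top C$. The true error covariance $V$ solves
\begin{equation}\label{eq:V}
\dot V=FV+VF^\top+GG^\top+PC^\top CP,\qquad V(0)\ge0 .
\end{equation}
We call the filter \emph{stable} if $P$ is bounded and $F$ is exponentially stable. A stable filter has bounded $V$. If the coefficients are constant and $P$ converges, then by (F1) stability means that $\lim F(t)$ is Hurwitz, which is the notion used in \cite{TO24}.

\section{Limit subspaces of the Oja flow}\label{sec:oja}

Let $W_0$ be the range of $U(0)$, and define
\[
\Pi=UU^\top,\qquad \Delta=(\eps^{-1}-1)(I_n-\Pi)A\Pi,\qquad A_\eps=A+\Delta .
\]
We first write the filter as a full Riccati equation with singular data. For $\eps=1$, a relation of this kind appears in \cite[Lem.~4.5]{Tr22}.

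\begin{lem}\label{lem:full}
The matrix $P$ solves \eqref{eq:ric} with $(A,\Gamma,X_0)$ replaced by $(A_\eps,\Pi G,P(0))$. Every costate $\psi$ of $A_\eps$ satisfies
\begin{equation}\label{eq:Upsi}
\tfrac{d}{dt}(U^\top\psi)=-A_U^\top U^\top\psi .
\end{equation}
In particular, $U(0)^\top\psi(0)=0$ implies $\Pi\psi\equiv0$ and $P\psi\equiv0$.
\end{lem}

\begin{proof}
Equation \eqref{eq:oja} reads $\dot U=A_\eps U-UA_U$, which gives \eqref{eq:Upsi}. When this expression and \eqref{eq:R} are substituted into the derivative of $URU^\top$, the terms containing $A_U$ cancel. The remaining terms give the first claim, since $UG_U=\Pi G$.
\end{proof}

In the rest of this section, $A$ is constant. Let $E_-$ and $E_+$ be its real spectral subspaces for $\mathrm{Re}\,\lambda<0$ and $\mathrm{Re}\,\lambda\ge0$, and let $r'=\dim E_+$. Let $J$ be the real matrix that acts as $i\,\mathrm{Im}\,\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$. Then $B:=A-J$ has real spectrum and commutes with $J$.

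The closure $\T$ of $\{e^{Jt}:t\in\R\}$ is a compact abelian group. Since $e^{Jt_k}\to I_n$ along some sequence $t_k\to\infty$, every tail $\{e^{Jt}:t\ge t_0\}$ is dense in $\T$. The next lemma is a form of the known description of linear flows on Grassmannians through the Jordan decomposition \cite{FPS}.

\begin{lem}\label{lem:limit}
The limit $W_\infty=\lim_{t\to\infty}e^{Bt}W_0$ exists, and $e^{At}W_\infty=e^{Jt}W_\infty$. For $g\in\T$, let $\Pi_g$ be the orthogonal projector onto $gW_\infty$, and put $\Pi_*(t)=\Pi_{e^{Jt}}$. If $\eps=1$ or $\Pi(t)$ converges, then
\begin{equation}\label{eq:asym}
\Pi(t)-\Pi_*(t)\to0,\qquad \Delta(t)\to0 .
\end{equation}
If $\Pi(t)\to\bar\Pi$, then $\Pi_g=\bar\Pi$ for all $g\in\T$.
\end{lem}

\begin{proof}
The exterior product of the columns of $e^{Bt}U(0)$ is a nonzero finite sum of terms $t^je^{mt}w_{m,j}$ with $m$ real. Dividing by the dominant factor $t^je^{mt}$ shows convergence in projective space. The Grassmannian is closed in that space, so $W_\infty$ exists. As the limit of an orbit, it is invariant under $e^{Bt}$. Hence $e^{At}W_\infty=e^{Jt}W_\infty$.

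Since $\eps\dot U=AU-UA_U$, the range of $U(t)$ is $e^{At/\eps}W_0=e^{Jt/\eps}e^{Bt/\eps}W_0$, as also noted in \cite{TO25}. Compactness of $\T$ gives $\Pi(t)-\Pi_*(t/\eps)\to0$. This proves \eqref{eq:asym} for $\eps=1$. If $\Pi(t)\to\bar\Pi$, density of the tails gives $\Pi_g=\bar\Pi$ for all $g$. Then $W_\infty$ is $A$-invariant, so $(I_n-\bar\Pi)A\bar\Pi=0$ and \eqref{eq:asym} follows.
\end{proof}

Thus $\Pi(t)$ always converges if $A$ has real spectrum. Under the gap condition, it converges for almost every $U(0)$ \cite{KLS,TO25}.

\begin{lem}\label{lem:trans}
If $W_0+E_-=\R^n$, then $gW_\infty\supset E_+$ for all $g\in\T$. Otherwise, $W_\infty+E_-\ne\R^n$.
\end{lem}

\begin{proof}
In the first case, there is a linear map $L:E_+\to E_-$ with $v+Lv\in W_0$ for all $v\in E_+$. Then $v+e^{Bt}Le^{-Bt}v\in e^{Bt}W_0$. The second term tends to zero, because $e^{Bt}$ decays exponentially on $E_-$ and $e^{-Bt}$ grows at most polynomially on $E_+$. Hence $E_+\subset W_\infty$, and $gE_+=E_+$ gives the claim. For the second case, the set of $r$-dimensional subspaces $W$ with $W+E_-\ne\R^n$ is closed and invariant under $e^{Bt}$.
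\end{proof}

\section{Stability and boundedness of the estimation error}\label{sec:bdd}

\subsection{Riccati equations with singular data}

In this subsection, $A$ is any bounded, piecewise continuous matrix function, so the results also apply to $A_\eps$. We call $(A,\Gamma,X_0)$ \emph{excited} if the following two conditions hold.
\begin{itemize}
\item[(H1)] There are $T\ge1$ and $\alpha>0$ such that, for every $s\ge T$ and every costate $\psi$ of $A$,
\[
\max_{|\tau-s|\le T}|\psi(\tau)|\le2|\psi(s)|\quad\Longrightarrow\quad\int_{s-T}^{s+T}|\Gamma^\top\psi|^2\,d\tau\ge\alpha|\psi(s)|^2 .
\]
\item[(H2)] No nonzero costate $\psi\in L^2(0,\infty)$ of $A$ satisfies both $X_0\psi(0)=0$ and $\Gamma^\top\psi=0$ almost everywhere.
\end{itemize}
Condition (H1) says that the noise reaches the neutral modes. Its form is borrowed from the finite-window characterization of exponential dichotomies in \cite[Lect.~2]{Cop}. Time-invariant relatives of (H2) appear in \cite{CW,RQM}. For time-varying systems, the existence of some stabilizing Riccati solution is characterized in \cite{Voj}. Here we need to know whether the solution with a given singular initial value is stabilizing.

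\begin{lem}\label{lem:coer}
The triple $(A,\Gamma,X_0)$ is excited if and only if there is $c$ such that, for all $t>0$ and $\psi\in H^1(0,t)$,
\begin{equation}\label{eq:coer}
\|\psi\|^2\le c\,\mathcal I_t(\psi),\qquad
\mathcal I_t(\psi):=|\psi(t)|^2+\psi(0)^\top X_0\psi(0)+\|\dot\psi+A^\top\psi\|^2+\|\Gamma^\top\psi\|^2 .
\end{equation}
In particular, it is excited if $(A,\Gamma)$ is stabilizable.
\end{lem}

\begin{proof}
Write $f=\dot\psi+A^\top\psi$.

\emph{Step 1: (H1) implies $\|\psi\|^2\le c(\mathcal I_t(\psi)+|\psi(0)|^2)$.}
For $t\le3T$, this follows from Gronwall's inequality. Otherwise, divide $[0,t]$ into $N\ge3$ consecutive intervals $S_j$ with lengths in $[T,2T]$, and let $m_j=\max_{S_j}|\psi|$. For $1<j<N$, let $b_j^2$ be the integral of $|f|^2+|\Gamma^\top\psi|^2$ over $S_{j-1}\cup S_j\cup S_{j+1}$. Choose $s\in S_j$ with $|\psi(s)|=m_j$, and let $\phi$ be the costate with $\phi(s)=\psi(s)$. Then $|\phi-\psi|\le cb_j$ on $[s-T,s+T]$.

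If $|\phi|\le2m_j$ on this window, (H1) gives $m_j\le cb_j$. If not, then $2m_j\le\max(m_{j-1},m_j,m_{j+1})+cb_j$. In both cases,
\[
m_j\le\tfrac12(m_{j-1}^2+m_j^2+m_{j+1}^2)^{1/2}+cb_j .
\]
Gronwall's inequality also gives $m_1+m_N\le c(|\psi(0)|+|\psi(t)|+\|f\|)$. Therefore, the vector $m=(m_j)\in\R^N$ satisfies
\[
|m|\le\tfrac{\sqrt3}{2}|m|+c\bigl(\mathcal I_t(\psi)^{1/2}+|\psi(0)|\bigr).
\]
Since $\|\psi\|^2\le2T|m|^2$, the claim follows.

\emph{Step 2: (H1) and (H2) imply $|\psi(0)|^2\le c\,\mathcal I_t(\psi)$.}
Otherwise, there are $t_k$ and $\psi_k$ with $|\psi_k(0)|=1$ and $\mathcal I_{t_k}(\psi_k)\to0$. If $t_k$ had a bounded subsequence, Gronwall's inequality from the right endpoint would give $\psi_k(0)\to0$ along it. Hence $t_k\to\infty$. Along a subsequence, $\psi_k(0)$ converges, so $\psi_k$ converges locally uniformly to a nonzero costate $\psi$. This costate satisfies $X_0\psi(0)=0$ and $\Gamma^\top\psi=0$ almost everywhere. It lies in $L^2(0,\infty)$ by Step 1 and Fatou's lemma, which contradicts (H2). Steps 1 and 2 prove \eqref{eq:coer}.

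\emph{Step 3: the converse.}
Assume \eqref{eq:coer}. A costate in $L^2$ has its derivative in $L^2$ and thus tends to zero. Letting $t\to\infty$ in \eqref{eq:coer} gives (H2).

Next, let $s\ge T\ge2$, and let $\psi$ be a costate with $|\psi(s)|=1$ and $|\psi|\le2$ on $[s-T,s+T]$. Apply \eqref{eq:coer} on $[0,s+T]$ to $\chi\psi$, where $\chi(\tau)=\max(0,1-|\tau-s|/T)$. With $\bar a=\sup|A|$, we obtain
\[
\tfrac14e^{-2\bar a}\le\int_s^{s+1}|\chi\psi|^2d\tau\le c\Bigl(\frac8T+\int_{s-T}^{s+T}|\Gamma^\top\psi|^2d\tau\Bigr),
\]
where $c$ is independent of $T$. A large $T$ gives (H1).

Finally, if $A+\Gamma L$ is exponentially stable with $L$ bounded, then (F4) gives \eqref{eq:coer}.
\end{proof}

\begin{lem}\label{lem:datko}
If $(A,\Gamma,X_0)$ is excited and the solution $X$ of \eqref{eq:lyap} is bounded, then $A-KC$ is exponentially stable. The gain $K$ need not be bounded.
\end{lem}

\begin{proof}
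Let $\Phi=\Phi_{A-KC}$, $|z|=1$, and $\psi(s)=\Phi(t,s)^\top z$. Then $\dot\psi+A^\top\psi=C^\top K^\top\psi$, so (F3) gives $\mathcal I_t(\psi)\le c$. By Lemma~\ref{lem:coer}, $\|\psi\|\le c$, and hence $\|\dot\psi\|\le c$. Since $|\psi(s)|^2\le1+2\|\psi\|\|\dot\psi\|$, there is $M$ with $|\Phi(t,s)|\le M$ for all $t\ge s\ge0$.

We finish as in Datko's theorem \cite{Dat}. For $s\le\tau\le t$, we have $|\psi(s)|\le M|\psi(\tau)|$. Therefore $(t-s)|\psi(s)|^2\le M^2\|\psi\|^2\le c$. Thus $|\Phi(t,s)|\le1/2$ whenever $t-s$ exceeds a fixed constant, which proves the claim.
\end{proof}

\begin{prop}\label{prop:ric}
The solution $Y$ of \eqref{eq:ric} is bounded and makes $A-YC^\top C$ exponentially stable if and only if $(C,A)$ is detectable and $(A,\Gamma,X_0)$ is excited.
\end{prop}

\begin{proof}
Sufficiency follows from (F2) and Lemma~\ref{lem:datko} with $K=YC^\top$.

For necessity, the bounded gain $YC^\top$ shows detectability. Let $\psi\in H^1(0,t)$ and $f=\dot\psi+A^\top\psi$. Then
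\[
\tfrac{d}{dt}(\psi^\top Y\psi)=2f^\top Y\psi+|\Gamma^\top\psi|^2-|CY\psi|^2 .
\]
Integrating and using $Y(t)\ge0$ gives $\|CY\psi\|^2\le\mathcal I_t(\psi)+c\|f\|\|\psi\|$. Applying (F4) to $A-YC^\top C$, we obtain
\[
\|\psi\|^2\le c\bigl(|\psi(t)|^2+\|f\|^2+\|CY\psi\|^2\bigr)\le c\,\mathcal I_t(\psi)+c\|f\|\|\psi\| .
\]
The last term is at most $\frac12\|\psi\|^2+c\|f\|^2$, so \eqref{eq:coer} holds.
\end{proof}

The next proposition relates stability to the true error.

\begin{prop}\label{prop:V}
Suppose that $\Delta(t)\to0$ and $(A,G)$ is stabilizable. Then $V$ is bounded if and only if the LRKB filter is stable.
\end{prop}

\begin{proof}
Only one direction needs proof, so let $V$ be bounded. The triple $(A,G,V(0))$ is excited, and Lemma~\ref{lem:datko} applied to \eqref{eq:V} shows that $F$ is exponentially stable. The solution $Y$ of \eqref{eq:ric} for this triple satisfies $Y\le V$ by (F2). Applying Lemma~\ref{lem:datko} to $Y$ shows that $(C,A)$ is detectable. By (F1), so is $(C,A_\eps)$. Hence $P$ is bounded by Lemma~\ref{lem:full} and (F2).
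\end{proof}

\subsection{Time-varying systems}

\begin{thm}\label{thm:ltv}
Let $A,G,C$ be bounded and piecewise continuous, and let $\eps=1$. The LRKB filter is stable if and only if
\begin{itemize}
\item[(a)] $(C,A)$ is detectable;
\item[(b)] no nonzero costate $\psi\in L^2(0,\infty)$ of $A$ has $\psi(0)\perp W_0$;
\item[(c)] (H1) holds with $\Gamma=\Pi G$.
\end{itemize}
If $(A,G)$ is stabilizable, these conditions are also equivalent to boundedness of $V$.
\end{thm}

\begin{proof}
Here $\Delta=0$. By Lemma~\ref{lem:full}, Proposition~\ref{prop:ric} applies to $P$, and (H2) for $(A,\Pi G,P(0))$ is the same as (b). The last claim is Proposition~\ref{prop:V}.
\end{proof}

The same proof works if $G_U$ in \eqref{eq:R} is replaced by any bounded, piecewise continuous matrix with $r$ rows, with $\Gamma=UG_U$ in (c).

We next turn Theorem~\ref{thm:ltv} into a rank condition. Recall that $A$ has an \emph{exponential dichotomy} with stable subspace $E_-$ if there are $M,\nu>0$ and projectors $Q(t)=\Phi_A(t,0)Q(0)\Phi_A(0,t)$, with $Q(0)$ of range $E_-$, such that
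\[
|\Phi_A(t,s)Q(s)|\le Me^{-\nu(t-s)},\qquad|\Phi_A(s,t)(I_n-Q(t))|\le Me^{-\nu(t-s)}\qquad(t\ge s\ge0).
\]
Any complement of $E_-$ can serve as $\ker Q(0)$, after changing $M$ \cite[Lect.~2]{Cop}.

\begin{cor}\label{cor:ltv}
Let $\eps=1$, and assume one of the following.
\begin{itemize}
\item[(A)] $A$ has an exponential dichotomy with stable subspace $E_-$.
\item[(B)] $GG^\top\ge qI_n$ for some $q>0$, and for all small $\gamma>0$, $A+\gamma I_n$ has an exponential dichotomy with the same stable subspace $E_-$.
\end{itemize}
Then the filter is stable if and only if $(C,A)$ is detectable and $W_0+E_-=\R^n$. Under detectability, it is therefore stable for almost every $U(0)$ if $r\ge n-\dim E_-$, and for no $U(0)$ otherwise.
\end{cor}

By Floquet's theorem, every periodic $A$ satisfies the dichotomy hypothesis in (B).

\begin{proof}
In both cases, $A+\gamma I_n$ has a dichotomy with stable subspace $E_-$ for all small $\gamma>0$.

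Suppose that $\ell\ne0$ is orthogonal to $W_0+E_-$. The costate $\psi$ of $A$ with $\psi(0)=\ell$ is then $O(e^{\gamma t})$ for every $\gamma>0$. By Lemma~\ref{lem:full}, it is also a costate of $F$. The identity $\ell=\Phi_F(t,0)^\top\psi(t)$ shows that $F$ is not exponentially stable. Detectability is necessary by Theorem~\ref{thm:ltv}.

Conversely, let $W_0+E_-=\R^n$. Fix a small $\gamma$, and choose the projectors of $A+\gamma I_n$ with $\ker Q(0)\subset W_0$. The range of $U(s)$ is $\Phi_A(s,0)W_0$, so $I_n-Q(s)=\Pi(s)(I_n-Q(s))$. Splitting a costate of $A$ as $\psi=Q^\top\psi+(I_n-Q)^\top\psi$ gives
\begin{equation}\label{eq:split}
|\psi(s)|\le Me^{-\gamma(t-s)}|\psi(t)|+M|U(s)^\top\psi(s)|\qquad(t\ge s).
\end{equation}
Taking $s=0$ and $t\to\infty$ proves (b).

It remains to check (c). In case (A), the dichotomy of $A$ gives $|\psi(s)|\le ce^{-\nu T}(|\psi(s-T)|+|\psi(s+T)|)$ with $c$ independent of $T$. For large $T$, only $\psi=0$ satisfies the premise of (H1). In case (B), for large $T$, that premise and \eqref{eq:split} give $|U(s)^\top\psi(s)|\ge|\psi(s)|/(2M)$. By \eqref{eq:Upsi}, such a bound persists on $[s,s+1]$ up to a fixed factor. Since $|G^\top\Pi\psi|^2\ge q|U^\top\psi|^2$, (H1) follows.
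\end{proof}

\subsection{Time-invariant systems}

For constant $A$, let $\mathcal N=\ker B^\top$. This space is spanned by the real and imaginary parts of the eigenvectors of $A^\top$ with eigenvalues on the imaginary axis. A costate $e^{-A^\top t}\ell$ is bounded on $\R$ exactly when $\ell\in\mathcal N$, and it then equals $e^{-J^\top t}\ell$. The following is our main result.

\begin{thm}\label{thm:lti}
Let $A,G,C$ be constant, and let $r$, $U(0)\in\mathrm{St}(r,n)$, $R(0)>0$, and $V(0)\ge0$ be arbitrary. Assume that $\eps=1$ or that $\Pi(t)$ converges.
\begin{enumerate}
\item The LRKB filter is stable if and only if
\begin{itemize}
\item[(i)] $(C,A)$ is detectable;
\item[(ii)] $W_0+E_-=\R^n$;
\item[(iii)] for every nonzero $\ell\in\mathcal N$, the function $t\mapsto G^\top\Pi_*(t)e^{-A^\top t}\ell$ is not identically zero.
\end{itemize}
\item If $(A,G)$ is stabilizable, then $V$ is bounded if and only if (i)--(iii) hold.
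\item Under (i)--(iii), there is a continuous function $V_*$ on $\T$ with $V(t)-V_*(e^{Jt})\to0$. If $\Pi(t)$ converges, then $V_*$ is constant.
\item If $\Pi(t)\to\bar\Pi$, then (iii) is equivalent to
\begin{equation}\label{eq:hautus}
\mathrm{rank}\begin{bmatrix}A-i\omega I_n&\bar\Pi G\end{bmatrix}=n\qquad\text{for all }\omega\in\R .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:asym}, (F1), Lemma~\ref{lem:full}, and Proposition~\ref{prop:ric}, the filter is stable if and only if (i) holds and $(A_\eps,\Pi G,P(0))$ is excited.

\emph{Stability implies (ii).}
Since $P=\Pi P$ is bounded, $F_*:=A-\Pi_*PC^\top C$ differs from $F$ by a term tending to zero. Hence $F_*$ is exponentially stable. If (ii) fails, Lemma~\ref{lem:trans} gives $\ell\ne0$ orthogonal to $W_\infty+E_-$. The function $\psi(t)=e^{-A^\top t}\ell$ is orthogonal to $e^{At}W_\infty$, so $\Pi_*\psi=0$ and $\psi$ is a costate of $F_*$. It grows at most polynomially, because $E_-^\perp$ is the spectral subspace of $A^\top$ for $\mathrm{Re}\,\lambda\ge0$. Thus $\ell=\Phi_{F_*}(t,0)^\top\psi(t)\to0$, a contradiction.

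\emph{Stability implies (iii).}
Suppose that $\ell$ violates (iii), and put $\psi(t)=e^{-J^\top t}\ell$. Then $|\psi|$ is bounded above and away from zero. By \eqref{eq:asym}, both $\dot\psi+A_\eps^\top\psi=\Delta^\top\psi$ and $G^\top\Pi\psi$ tend to zero. For the triple $(A_\eps,\Pi G,P(0))$, we obtain $\mathcal I_t(\psi)=o(t)$, whereas $\|\psi\|^2\ge ct$. This contradicts Lemma~\ref{lem:coer}.

\emph{Condition (ii) implies (H2).}
Let $\psi\ne0$ be a costate of $A_\eps$ with $P(0)\psi(0)=0$. Then $\Pi\psi\equiv0$ by Lemma~\ref{lem:full}. By \eqref{eq:asym} and Lemma~\ref{lem:trans}, the distance from $\psi/|\psi|$ to $E_+^\perp$ tends to zero. The space $E_+^\perp$ is the stable subspace of $A^\top$. Extending a quadratic Lyapunov function from it to $\R^n$, we find $Z>0$ with $v^\top ZA^\top v\le-|v|^2$ for $v\in E_+^\perp$. For large $t$,
\[
\tfrac{d}{dt}(\psi^\top Z\psi)=-2\psi^\top ZA_\eps^\top\psi\ge|\psi|^2 .
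\]
Hence $\psi\notin L^2(0,\infty)$.

\emph{Condition (iii) implies (H1).}
Suppose that (H1) fails. For each integer $k\ge1$, there are $s_k\ge k$ and a costate $\psi_k$ of $A_\eps$ with
\[
|\psi_k(s_k)|=1,\qquad\max_{|\tau-s_k|\le k}|\psi_k(\tau)|\le2,\qquad\int_{s_k-k}^{s_k+k}|G^\top\Pi\psi_k|^2d\tau<\frac1k .
\]
Pass to a subsequence with $\psi_k(s_k)\to\ell$ and $e^{Js_k}\to g\in\T$. By \eqref{eq:asym}, $\psi_k(s_k+t)\to e^{-A^\top t}\ell$ and $\Pi(s_k+t)\to\Pi_{ge^{Jt}}$ locally uniformly on $\R$. The limiting costate is bounded by $2$, so $\ell\in\mathcal N\setminus\{0\}$. Moreover, $G^\top\Pi_{ge^{Jt}}e^{-J^\top t}\ell=0$ for all $t$. By density,
\[
G^\top\Pi_{gh}(h^{-1})^\top\ell=0\qquad\text{for all }h\in\T .
\]
Choosing $h=g^{-1}e^{Jt}$ gives $G^\top\Pi_*(t)e^{-J^\top t}g^\top\ell\equiv0$. Since $g$ commutes with $B$, we have $g^\top\ell\in\mathcal N\setminus\{0\}$. Thus (iii) fails.

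This proves part 1. Part 2 follows from Proposition~\ref{prop:V}.

\emph{Part 3.}
Let $t_k\to\infty$ with $e^{Jt_k}\to g$. The functions $P,V$ and their derivatives are bounded. Thus every subsequence of $(P,V)(t_k+\cdot)$ has a further subsequence converging locally uniformly on $\R$. Any limit $(P_1,V_1)$ is bounded on $\R$. The function $P_1$ solves the differential equation in \eqref{eq:ric} with $\Gamma=\Pi_{ge^{Jt}}G$, and $V_1$ solves that in \eqref{eq:V} with $P=P_1$. The matrix $F_1=A-P_1C^\top C$ inherits the exponential bound of $F$ on all of $\R$.

If $(P_2,V_2)$ is another limit for the same $g$, then $D=P_1-P_2$ solves $\dot D=F_1D+DF_2^\top$. Therefore
\[
D(t)=\Phi_{F_1}(t,s)D(s)\Phi_{F_2}(t,s)^\top\to0\qquad(s\to-\infty),
\]
so $P_1=P_2$. The same argument then gives $V_1=V_2$. Hence $V(t_k)$ converges to a matrix $V_*(g)$ that depends only on $g$. Every $g\in\T$ arises from such a sequence.

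To see that $V_*$ is continuous, let $g_k\to g$ and choose $t_k\ge k$ with $|e^{Jt_k}-g_k|+|V(t_k)-V_*(g_k)|<1/k$. Then $V_*(g_k)\to V_*(g)$. Compactness of $\T$ now gives $V(t)-V_*(e^{Jt})\to0$. If $\Pi(t)$ converges, the limiting equations do not depend on $g$, and the uniqueness argument shows that $V_*$ is constant.

\emph{Part 4.}
Write $\ell\in\mathcal N$ as $\sum_\omega\ell_\omega$ with $A^\top\ell_\omega=i\omega\ell_\omega$. The function in (iii) is $\sum_\omega e^{-i\omega t}G^\top\bar\Pi\ell_\omega$. It vanishes identically exactly when every $G^\top\bar\Pi\ell_\omega$ is zero, so \eqref{eq:hautus} implies (iii). Conversely, if \eqref{eq:hautus} fails, the real or imaginary part of a corresponding eigenvector of $A^\top$ violates (iii).
\end{proof}

We can also determine how fast the error grows when the conditions fail. Let $E_{\le m}$ be the spectral subspace of $A$ for $\mathrm{Re}\,\lambda\le m$, and put
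\[
\mu=\min\{m\ge0: W_0+E_{\le m}=\R^n\}.
\]

\begin{prop}\label{prop:growth}
Let $A,G,C$ be constant, with $(C,A)$ detectable and $(A,G)$ stabilizable, and let $\eps=1$. Then $|V(t)|\le c\,t^{2n+1}e^{2\mu t}$ for $t\ge1$. If $\mu>0$, then also $|V(t)|\ge c^{-1}t^{-2n}e^{2\mu t}$ for $t\ge1$.
\end{prop}

\begin{proof}
The matrix $P$ is bounded by (F2). Let $|z|=1$, $\psi(s)=\Phi_F(t,s)^\top z$, and $f=\dot\psi+A^\top\psi=C^\top CP\psi$. Applying (F3) to $P$ gives
\[
|U(0)^\top\psi(0)|+\|CP\psi\|+\|f\|\le c .
\]
Split $\psi=\psi_1+\psi_2$ along the spectral subspaces of $A^\top$ for $\mathrm{Re}\,\lambda\le\mu$ and $\mathrm{Re}\,\lambda>\mu$. Variation of constants from time $t$ gives $\max|\psi_1|\le ct^ne^{\mu t}$. The second subspace is $E_{\le\mu}^\perp$, on which $U(0)^\top$ is injective. Hence $|\psi_2(0)|\le ct^ne^{\mu t}$. Since $-A^\top$ is stable on that subspace, $\|\psi_2\|\le c(|\psi_2(0)|+\|f\|)$. Applying (F3) to $V$ gives the upper bound.

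If $\mu>0$, choose $\ell\ne0$ orthogonal to $W_0$ and to the spectral subspace of $A$ for $\mathrm{Re}\,\lambda<\mu$. Then $\psi(t)=e^{-A^\top t}\ell$ satisfies $|\psi(t)|\le ct^ne^{-\mu t}$ for $t\ge1$, and it is a costate of $F$ by Lemma~\ref{lem:full}. By (F3), $\psi(t)^\top V(t)\psi(t)\ge\int_0^1|G^\top\psi|^2d\tau$. This integral is positive by stabilizability, which gives the lower bound.
\end{proof}

In this setting there are therefore three cases. The error is bounded under (ii) and (iii). It grows exponentially if $\mu>0$. Otherwise, it is unbounded but grows at most polynomially.

\subsection{Choice of the rank}

Condition (ii) holds for almost every $U(0)$ if $r\ge r'$, and for no $U(0)$ if $r<r'$. Thus $r\ge r'$ is the correct rule whenever (iii) follows from (ii).

\begin{cor}\label{cor:rank}
Let $A,G,C$ be constant, $(C,A)$ detectable, $(A,G)$ stabilizable, and $\eps=1$. Suppose that $A$ has no eigenvalue on the imaginary axis, or $GG^\top>0$, or $A$ is normal. Then $V$ is bounded if and only if $W_0+E_-=\R^n$.
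\end{cor}

\begin{proof}
Assume (ii), so that the range of $\Pi_*(t)$ contains $E_+$. Let $\ell\in\mathcal N$ satisfy $G^\top\Pi_*(t)e^{-A^\top t}\ell\equiv0$. By Theorem~\ref{thm:lti}, it suffices to show $\ell=0$. In the first case, $\mathcal N=\{0\}$. In the second, $\Pi_*(0)\ell=0$, so $\ell\in E_+^\perp\cap E_-^\perp=\{0\}$. In the third, $\mathcal N\subset E_+$, so $G^\top e^{-A^\top t}\ell\equiv0$, and stabilizability gives $\ell=0$.
\end{proof}

Adding $\delta I_r$ with $\delta>0$ to the right side of \eqref{eq:R}, in the spirit of \cite{Tr22}, amounts to designing the filter for the noise matrix $[\,G\ \ \sqrt\delta I_n\,]$. In the setting of Theorem~\ref{thm:lti}, this modified filter is stable exactly under (i) and (ii). Without such a modification, (iii) cannot be dropped, and raising the rank can destroy stability.

\begin{prop}\label{prop:ranks}
Let $n\ge2$ and $\mathcal R\subset\{1,\dots,n-1\}$. There is a controllable and observable time-invariant system with eigenvalues $0,-1,\dots,-(n-1)$ and the following property. For $1\le r<n$, $\eps>0$, and $U(0)$ spanning the dominant $r$-dimensional invariant subspace, $V$ is bounded if and only if $r\in\mathcal R$. The same holds for almost every $U(0)$.
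\end{prop}

\begin{proof}
Let $e_j$ be the standard basis. Put $Ae_1=0$, $Ae_j=(j-1)(e_{j-1}-e_j)$ for $j\ge2$, and $C=I_n$. The left eigenvector for the eigenvalue $-k$ has entries $\binom{j-1}{k}$, $j=1,\dots,n$, and its last entry is nonzero.

Let $G$ be the column $(G_1,\dots,G_n)^\top$, padded with zero columns if a square matrix is wanted. Choose $G_1,\dots,G_{n-1}$ so that $G_1+\dots+G_r$ equals $1$ for $r\in\mathcal R$ and $0$ for the other $r<n$. For all but finitely many $G_n$, no left eigenvector annihilates $G$. Fix such a value, so that $(A,G)$ is controllable.

The dominant subspace is $\mathrm{span}(e_1,\dots,e_r)$. It equals $W_\infty$ whenever $W_0$ is complementary to the span of the other eigenvectors, which covers the stated initial values. It contains $E_+=\mathrm{span}(e_1)$, so (ii) holds by Lemma~\ref{lem:trans}. Since $\mathcal N$ is spanned by $(1,\dots,1)^\top$, condition (iii) reads $G_1+\dots+G_r\ne0$. Theorem~\ref{thm:lti} applies for every $\eps$, because the spectrum is real.
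\end{proof}

\begin{rem}
The smallest counterexample to \cite[Thm.~3]{TO24} can be checked directly. Take
\[
A=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=I_2,\qquad U=e_1 .
\]
Then $A_U=G_U=0$ and $\dot R=-R^2$. Hence $P\to0$ and $F\to A$, which is not Hurwitz. The rule $r\ge r'$ holds whether or not the eigenvalue $0$ is counted as unstable. The step that fails is \cite[Prop.~6]{TO24}, which asserts that $(A_U,G_U)$ inherits controllability. The later work \cite{TO25,Oh26} changes the definition of $G_U$. Condition \eqref{eq:hautus} is exactly what must be added to \cite[Thm.~3]{TO24} for the original filter.
\end{rem}

\subsection{Choice of the speed parameter}

A small $\eps$ is used to accelerate the Oja flow. By Theorem~\ref{thm:lti}, this does not affect stability of a time-invariant design if the subspace converges. If the subspace keeps rotating, any change of speed can destabilize the filter.

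\begin{thm}\label{thm:eps}
For every $\eps>0$ with $\eps\ne1$, there are a normal Hurwitz matrix $A\in\R^{2\times2}$ and invertible $G,C\in\R^{2\times2}$ such that the filter with $r=1$ satisfies
\[
\liminf_{t\to\infty}t^{-1}\log|V(t)|>0
\]
for all $U(0)\in\mathrm{St}(1,2)$, $R(0)>0$, and $V(0)\ge0$. Conditions (i)--(iii) hold for this system.
\end{thm}

\begin{proof}
Conditions (i)--(iii) hold for every Hurwitz $A$. Take
\[
A=-aI_2+J,\quad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad C=\mathrm{diag}(1,\eps),\quad G=\frac\eta\eps\,\mathrm{diag}(\delta,1).
\]
We will choose $\delta\in(0,1]$, then $\eta\ge1$, and then $a\in(0,1]$.

\emph{Step 1: reduction to a scalar equation.}
The Oja flow gives $U=(\cos\theta,\sin\theta)^\top$ with $\theta=\theta_0+t/\eps$. A prime denotes $d/d\theta$. Put
\[
k=\eps-1\ne0,\quad\sigma=\cos^2\theta+\eps^2\sin^2\theta,\quad q=\delta^2\cos^2\theta+\sin^2\theta,\quad\rho=\eps R/\eta>0 .
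\]
Equation \eqref{eq:R} becomes $\rho'=\eta(q-\sigma\rho^2)-2a\eps\rho$. Write a solution of $\dot\xi=F\xi$ as $\xi=e^{-at}(\xi_1U+\xi_2JU)$. Since $U^\top C^\top CJU=\sigma'/2$, the equation for $\xi$ is
\[
\xi_1'=-k\xi_2-\eta\rho\bigl(\sigma\xi_1+\tfrac12\sigma'\xi_2\bigr),\qquad\xi_2'=k\xi_1 .
\]
Set $b=\sigma^{-k/2}$ and $\xi_2=b\phi$. Using $\sigma b'+k\sigma'b/2=0$, we find that this system is equivalent to
\begin{equation}\label{eq:phi}
\phi''+(\eta\rho\sigma+2b'/b)\phi'+h\phi=0,\qquad h:=b''/b+k^2 .
\end{equation}

\emph{Step 2: choice of $\delta$.}
The function $h$ does not depend on $\delta$, and $h(0)=-k(\eps^2-1)+k^2=-\eps k^2<0$. Let
\[
p=\sqrt{q\sigma},\qquad\kappa=-\frac1\pi\int_{-\pi/2}^{\pi/2}\frac hp\,d\theta .
\]
As $\delta\to0$, the integral of $q^{-1/2}$ over any neighborhood of $0$ diverges, while $h/p$ stays bounded on the rest of $[-\pi/2,\pi/2]$. Hence $\kappa\to+\infty$. Fix $\delta$ with $\kappa>0$.

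\emph{Step 3: the gain.}
Let $\rho_0=\sqrt{q/\sigma}$ and $d=\rho-\rho_0$. Then
\[
d'=-[\eta\sigma(\rho+\rho_0)+2a\eps]\,d-2a\eps\rho_0-\rho_0' .
\]
The bracket is at least $\eta\min p$. Therefore $\limsup_{\theta\to\infty}\eta|d|$ is bounded by a constant depending only on $\eps$ and $\delta$. The coefficient of $\phi'$ in \eqref{eq:phi} is thus $\eta p+\zeta$, where $|\zeta(\theta)|\le c_1$ for $\theta\ge\theta_1$. Here $c_1$ depends only on $\eps$ and $\delta$, whereas $\theta_1$ may depend on all the data.

\emph{Step 4: a growing solution.}
The function $\phi=\exp\bigl(\eta^{-1}\int_{\theta_1}^\theta(\nu-h/p)\bigr)$ solves \eqref{eq:phi} if
\[
\nu'=-\eta p\nu+(h/p)'-\zeta(\nu-h/p)-\eta^{-1}(\nu-h/p)^2 .
\]
For $|\nu|\le\kappa/2$ and $\theta\ge\theta_1$, the last three terms have total absolute value at most some $c_2$ depending only on $\eps$ and $\delta$. Fix $\eta\ge1$ with $\eta\kappa\min p>2c_2$. The vector field then points inward at $\nu=\pm\kappa/2$, so the solution with $\nu(\theta_1)=0$ satisfies $|\nu|\le\kappa/2$ for all $\theta\ge\theta_1$.

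The $\pi$-periodic function $-h/p$ has mean $\kappa$. Hence $\phi\ge ce^{\kappa\theta/(2\eta)}$, and
\[
|\xi(t)|\ge c\exp\Bigl[\Bigl(\frac{\kappa}{2\eta\eps}-a\Bigr)t\Bigr]\qquad\text{for large }t .
\]
Choose $0<a<\min(1,\kappa/(2\eta\eps))$. Then $|\Phi_F(t,1)|$ grows exponentially. Since $G$ is invertible, $V(1)>0$. The inequality $V(t)\ge\Phi_F(t,1)V(1)\Phi_F(t,1)^\top$ completes the proof.
\end{proof}

\begin{rem}
This divergence is not a loss of controllability, since $G$ is invertible. The noise term of \cite{Oh26} is $(\tilde U^\top U)^{-1}\tilde U^\top G$, where $\tilde U$ follows the Oja flow of $A^\top$. It is not available for this system, because $U$ and $\tilde U$ rotate in opposite directions and $\tilde U^\top U$ vanishes periodically. With $\eps=1$, the original filter is stable for the same system by Theorem~\ref{thm:lti}.
\end{rem}

\section{Conclusion}\label{sec:con}

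For $\eps=1$, we characterized stability of the LRKB filter for all linear systems with bounded, piecewise continuous coefficients, at every rank and initial value. In the time-invariant case, the conditions are detectability, transversality of the initial subspace to the stable subspace, and excitation of the imaginary-axis modes by the projected noise. The last condition is missing from the earlier rank rule. At other speeds, the time-invariant criterion holds when the subspace converges and can fail when it does not.

Two questions remain open. One is an explicit criterion for $\eps\ne1$ when the subspace does not converge. The other concerns nonstabilizable systems, for which the error may be bounded although the filter is not exponentially stable.

\begin{thebibliography}{99}
\bibitem{KB} R.~E. Kalman and R.~S. Bucy, ``New results in linear filtering and prediction theory,'' \emph{J. Basic Eng.}, vol.~83, pp.~95--108, 1961.
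\bibitem{BS} S. Bonnabel and R. Sepulchre, ``The geometry of low-rank Kalman filters,'' in \emph{Matrix Information Geometry}, Springer, 2013, pp.~53--68.
\bibitem{Oja} E. Oja, ``Simplified neuron model as a principal component analyzer,'' \emph{J. Math. Biol.}, vol.~15, pp.~267--273, 1982.
\bibitem{YO} S. Yamada and K. Ohki, ``On a new low-rank Kalman--Bucy filter and its convergence property,'' in \emph{Proc. 52nd ISCIE Int. Symp. Stochastic Systems Theory and Its Applications}, 2021, pp.~16--20.
\bibitem{TO24} D. Tsuzuki and K. Ohki, ``Low-rank approximated Kalman--Bucy filters using Oja's principal component flow for linear time-invariant systems,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~1583--1588, 2024. Statement numbers refer to arXiv:2403.03104.
\bibitem{KLS} Y.-C. Kuo, H.-E. Lin, and S.-F. Shieh, ``Asymptotic analysis of generalized orthogonal flows,'' \emph{Linear Algebra Appl.}, vol.~717, pp.~1--25, 2025.
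\bibitem{TO25} D. Tsuzuki and K. Ohki, ``Global convergence of Oja's component flow for general square matrices and its applications,'' arXiv:2510.00801, 2025.
\bibitem{Oh26} K. Ohki, ``On the Oja-flow-based low-rank approximation of Kalman--Bucy filters for linear time-varying systems,'' arXiv:2607.29034, 2026.
\bibitem{Tr22} M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. P\"otzsche, ``Detectability conditions and state estimation for linear time-varying and nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~60, pp.~2514--2537, 2022.
\bibitem{Tr20} M. Tranninger, R. Seeber, M. Steinberger, and M. Horn, ``Uniform detectability of linear time varying systems with exponential dichotomy,'' \emph{IEEE Control Syst. Lett.}, vol.~4, pp.~809--814, 2020.
\bibitem{FPS} T. Ferraiol, M. Patr\~ao, and L. Seco, ``Jordan decomposition and dynamics on flag manifolds,'' arXiv:0807.3278, 2008.
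\bibitem{Cop} W.~A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Math., vol.~629, Springer, 1978.
\bibitem{CW} F.~M. Callier and J. Winkin, ``Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems,'' \emph{J. Math. Anal. Appl.}, vol.~192, pp.~230--257, 1995.
\bibitem{RQM} J.~B. Rawlings, T. Quah, and M.~A. M\"uller, ``On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective,'' arXiv:2609.18925, 2026.
\bibitem{Voj} S.~S. Vojtenko, ``Existence conditions for stabilizing and antistabilizing solutions to the nonautonomous matrix Riccati differential equation,'' \emph{Kybernetika}, vol.~23, no.~1, 1987.
\bibitem{Dat} R. Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, pp.~428--445, 1972.
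\end{thebibliography}

\end{document}
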